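\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Dict}{\mathbf{D}}
\newcommand{\Gram}{\mathbf{G}}
\newcommand{\atom}{\mathbf{d}}
\newcommand{\coef}{\mathbf{c}}
\newcommand{\sig}{\mathbf{x}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\cres}{\boldsymbol{\varrho}}
\newcommand{\kout}{k^{\mathrm{out}}}
\newcommand{\rout}{\res^{\mathrm{out}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\normtwo}[1]{\lVert #1\rVert_2}
\newcommand{\normmax}[1]{\lVert #1\rVert_\infty}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Convergence Proof for Matching Pursuit\\ with a Truncated Gram Matrix}
\author{Claude}
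\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching pursuit (MP) builds a sparse approximation of a signal one atom at a time. For time-frequency dictionaries, it becomes much faster when its inner products are updated with a truncated Gram matrix. Pr\r{u}\v{s}a, Holighaus and Balazs proved that the residual still decays exponentially if the inner products are recomputed whenever one of two reset conditions is met. We prove their theorem in a few lines, by bounding the truncation error and expanding one square. The argument treats each step separately and replaces the induction in the original proof. It also improves the rate and shows that one of the two reset conditions, together with the accompanying restriction on the parameters, can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
Given a signal $\sig\in\mathbb{C}^L$ and a dictionary $\Dict\in\mathbb{C}^{L\times P}$, sparse approximation asks for a vector $\coef\in\mathbb{C}^P$ with few nonzero entries that makes $\normtwo{\sig-\Dict\coef}$ small. Since an optimal choice is NP-hard to compute \cite{dma97}, a common substitute is the \emph{matching pursuit} (MP) of Mallat and Zhang \cite{mz93}. It repeatedly subtracts from the residual its projection onto the best correlated atom, and its error decays exponentially whenever the atoms span $\mathbb{C}^L$ \cite{dma97,mz93}.

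Pr\r{u}\v{s}a, Holighaus and Balazs \cite{phb21} obtained a fast version of MP for multi-Gabor dictionaries by ignoring small inner products between atoms. The stored correlations then drift away from the true ones, and occasional \emph{resets} restore them. The main convergence result of that work \cite[Theorem~2]{phb21} guarantees exponential decay under two explicit reset conditions.

The contribution of this note is a short, self-contained proof of that theorem. The idea is to measure everything against the coefficient $a$ that the algorithm actually uses. The first reset condition keeps every stored correlation within $\delta|a|$ of the true one, where $\delta<1/2$ is a parameter. Hence the step removes at least $(1-2\delta)|a|^2$ of the residual energy, while an exact MP step would remove at most $(1+\delta)^2|a|^2$. Each step thus achieves a fixed fraction of the progress of exact MP.

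The only earlier proof of the theorem that we know of is the one in \cite[Appendix~A]{phb21}. We keep, and prove again, its bounds on the drift and on the largest true correlation. The other ideas are standard in the study of inexact methods. Exact accounting of the energy under a perturbed coefficient underlies the approximate weak greedy algorithms of Gribonval and Nielsen \cite{gn01}, extended by Galatenko and Livshits \cite{gl05}. Errors relative to the computed quantity, as opposed to the true one, were used for gradients by Carter \cite{ca91}; see also \cite{kmt23}. Nutini et al.\ \cite{nslfk15} and Locatello et al.\ \cite{lktj17} give exponential rates under inexact selection, and Stich et al.\ \cite{srj17} track the error caused by inexact inner products in coordinate descent. What we add is the observation that exact accounting of the energy makes the rest of the argument in \cite{phb21} unnecessary.

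Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:approx} states the algorithm and the results. Section~\ref{sec:comparison} compares the two arguments and shows that our constant is sharp. The proofs are given in Appendix~\ref{app:proofs}; they use no cited result.

\section{Preliminaries}\label{sec:prelim}
Our notation follows \cite{phb21}. We write $\inprod{\mathbf{y}}{\mathbf{z}}=\mathbf{z}^*\mathbf{y}$, $\normtwo{\mathbf{y}}^2=\inprod{\mathbf{y}}{\mathbf{y}}$ and $\normmax{\mathbf{y}}=\max_p|\mathbf{y}(p)|$. Indices start at $0$, the standard unit vectors are $\mathbf{e}_p$, and $\mathbf{M}(\bullet,p)$ is column $p$ of a matrix $\mathbf{M}$.

\subsection{Dictionaries}
Throughout, $\Dict=[\atom_0|\dots|\atom_{P-1}]$ consists of finitely many atoms of unit norm that span $\mathbb{C}^L$. No Gabor structure is needed. The constant $\lmin=\min_{\normtwo{\mathbf{y}}=1}\max_p|\inprod{\mathbf{y}}{\atom_p}|^2$ lies in $(0,1]$, by compactness and the Cauchy--Schwarz inequality. By its definition,
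\begin{equation}\label{eq:lambda}
  \sqrt{\lmin}\,\normtwo{\mathbf{y}}\le\normmax{\Dict^*\mathbf{y}}
  \qquad\text{for all }\mathbf{y}\in\mathbb{C}^L.
\end{equation}

\subsection{Matching Pursuit}
A pursuit starts from $\coef_0=\mathbf{0}$. In step $l$, it picks an index $p_l$ and a coefficient $a_l$ and sets $\coef_l=\coef_{l-1}+a_l\mathbf{e}_{p_l}$. With the Gram matrix $\Gram=\Dict^*\Dict$, the residual $\res_l=\sig-\Dict\coef_l$ satisfies
\begin{equation}\label{eq:true}
  \res_l=\res_{l-1}-a_l\atom_{p_l},
  \qquad
  \Dict^*\res_l=\Dict^*\res_{l-1}-a_l\Gram(\bullet,p_l),
\end{equation}
however $p_l$ and $a_l$ are chosen. Exact MP takes for $a_l$ an entry of $\Dict^*\res_{l-1}$ of largest modulus, and for $p_l$ its position.

\section{Approximate Update with Resets}\label{sec:approx}
For $\epsilon>0$, let $\Gram_\epsilon$ arise from $\Gram$ by setting all entries of modulus at most $\epsilon$ to zero. Alg.~\ref{alg:reset} stores an estimate $\cres_k$ of $\Dict^*\res_k$ and updates it as in \eqref{eq:true}, with $\Gram_\epsilon$ in place of $\Gram$. The true residual is formed only at a reset, and $\kout$ is the number of selections made before the latest reset. We count the initialization as a reset. This is \cite[Algorithm~2]{phb21}, written without its running energy estimate, which does not enter the updates. As there, each criterion is a list of conditions and is met as soon as one of them holds.

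\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Approximate coefficient-domain MP with resets \cite{phb21}}\label{alg:reset}
\KwIn{Signal $\sig$, dictionary $\Dict$, truncated Gram matrix $\Gram_\epsilon$}
\KwOut{Coefficient vector $\coef_k$}
$\coef_0\leftarrow\mathbf{0}$,\quad $k\leftarrow0$,\quad $\kout\leftarrow0$,\quad $\rout\leftarrow\sig$\;
\While{the stopping criterion is not met}{
  $\cres_k\leftarrow\Dict^*\rout$\;
  \While{the reset criterion is not met}{
    $p_{k+1}\leftarrow\argmax_p|\cres_k(p)|$,\quad $a_{k+1}\leftarrow\cres_k(p_{k+1})$\;
    $\coef_{k+1}\leftarrow\coef_k+a_{k+1}\mathbf{e}_{p_{k+1}}$\;
    $\cres_{k+1}\leftarrow\cres_k-a_{k+1}\Gram_\epsilon(\bullet,p_{k+1})$\;
    $k\leftarrow k+1$\;
  }
  $\kout\leftarrow k$,\quad $\rout\leftarrow\sig-\Dict\coef_k$\;
}
\end{algorithm}

Note that $|a_{k+1}|=\normmax{\cres_k}$. In this notation, the first reset condition of \cite{phb21} reads
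\begin{equation}\label{eq:R1}
  \normmax{\cres_k}<\frac{\epsilon}{\delta}\sum_{l=\kout+1}^{k}|a_l|. \tag{R1}
\end{equation}
All results below come from one estimate for a single step.

\begin{theorem}\label{thm:step}
Let $\epsilon>0$ and $0<\delta<1/2$. If Alg.~\ref{alg:reset} performs selection $k+1$ while \eqref{eq:R1} is not met, then
\begin{equation}\label{eq:step}
  \normtwo{\res_k}^2-\normtwo{\res_{k+1}}^2
  \;\ge\;(1-2\delta)\,|a_{k+1}|^2
  \;\ge\;\frac{1-2\delta}{(1+\delta)^2}\,\lmin\normtwo{\res_k}^2 .
\end{equation}
\end{theorem}

The next statement is the main theorem of \cite{phb21}. Its parameter $\varepsilon$ is distinct from the threshold $\epsilon$.

\begin{theorem}[{\cite[Theorem~2]{phb21}}]\label{thm:decay}
Let $0<\epsilon<1$, $0<\delta<1/2$ and $0<\varepsilon<1-2\delta$, and suppose that
\begin{equation}\label{eq:coupling}
  \frac{2\delta}{1-(2\delta+\varepsilon)}<\sqrt{\lmin}.
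\end{equation}
Put $q=1-\varepsilon(1+\delta)^{-2}\lmin$, and let the reset criterion of Alg.~\ref{alg:reset} include \eqref{eq:R1} and
\begin{equation}\label{eq:R2}
  \normmax{\cres_k}<\frac{2\delta\,q^{(\kout-k)/2}}{1-(2\delta+\varepsilon)}\,\normtwo{\rout}. \tag{R2}
\end{equation}
Then every selection step with $\res_k\ne\mathbf{0}$ satisfies
\begin{equation}\label{eq:decay}
  \normtwo{\res_{k+1}}^2<q\,\normtwo{\res_k}^2 .
\end{equation}
Moreover, neither \eqref{eq:R1} nor \eqref{eq:R2} is met directly after a reset, so these conditions cannot stall the algorithm.
\end{theorem}

The proviso $\res_k\neq\mathbf{0}$ is tacit in \cite{phb21}, and the strict inequality is impossible without it. If $\res_k=\mathbf{0}$, then \eqref{eq:step} gives $\res_{k+1}=\mathbf{0}$. Finite termination follows as in \cite[Corollary~3]{phb21}.

\begin{corollary}\label{cor:stop}
Take the parameters of Theorem~\ref{thm:decay} and $0<E<1$. Let the stopping criterion be $\normtwo{\rout}^2\le E\normtwo{\sig}^2$. Let the reset criterion consist of \eqref{eq:R1}, \eqref{eq:R2}, the condition $k>\log E/\log q$, and any further conditions that are never met directly after a reset. Then Alg.~\ref{alg:reset} meets the stopping criterion after at most $\lfloor\log E/\log q\rfloor+1$ selections.
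\end{corollary}

Theorem~\ref{thm:step} gives more than is needed for Theorem~\ref{thm:decay}. Condition \eqref{eq:R1} alone ensures exponential decay for every $0<\delta<1/2$, with $\varepsilon$ in the rate replaced by the larger number $1-2\delta$. This condition involves only quantities that the algorithm already has. In contrast, \eqref{eq:R2} requires knowledge of $\lmin$, and \eqref{eq:coupling} forces $\delta<\sqrt{\lmin}/2$.

\section{Comparison with the Original Proof}\label{sec:comparison}
Write $a=a_{k+1}$, $\atom=\atom_{p_{k+1}}$ and $t=\inprod{\res_k}{\atom}$. The proof in \cite{phb21} applies the triangle inequality to
\[
  \res_{k+1}=(\res_k-t\,\atom)+(t-a)\,\atom
\]
and squares the result. This leaves a cross term, estimated by $2\delta|a|\normtwo{\res_k}$, which can be absorbed only if $|a|$ is large enough relative to $\normtwo{\res_k}$. Condition \eqref{eq:R2} is there to enforce this. Since $\res_k$ is unknown between resets, \eqref{eq:R2} refers to $\rout$, and the required lower bound on $|a|$ is proved by induction together with the decay of the residual. Hypothesis \eqref{eq:coupling} starts that induction and keeps \eqref{eq:R2} from stalling the algorithm.

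The two summands above are orthogonal, however, so the cross term is an artifact of the estimate. It does not arise when $\normtwo{\res_k-a\,\atom}^2$ is expanded directly, and the induction disappears with it. In our proof, \eqref{eq:R2} and \eqref{eq:coupling} occur only in the check that \eqref{eq:R2} causes no stall.

\subsection{Sharpness of the constant}
The following example is not needed for the proofs. It shows that the factor $(1-2\delta)/(1+\delta)^2$ in \eqref{eq:step} cannot be replaced by a larger one depending only on $\delta$. Let $L=P\ge3$, let $0<\epsilon<\min\{\delta,L^{-1/2}\}$, and put $b=\epsilon/\delta<1$. Take
\[
  \atom_0=\bigl(\sqrt{1-(L-1)\epsilon^2},\,\epsilon,\,-\epsilon,\dots,-\epsilon\bigr)^{\mathsf T},
  \qquad \atom_p=\mathbf{e}_p\quad(1\le p<L).
\]
Then $\Dict$ is invertible and $\Gram_\epsilon$ is the identity. Choose $\sig$ with $\Dict^*\sig=(1,b,\dots,b)^{\mathsf T}$, use \eqref{eq:R1} as the only reset condition, and break ties by the smallest index. The first step has $p_1=0$ and $a_1=1$, and it leaves
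\[
  \cres_1=b\,(0,1,\dots,1)^{\mathsf T},
  \qquad
  \Dict^*\res_1=b\,(0,\,1-\delta,\,1+\delta,\dots,1+\delta)^{\mathsf T}.
\]
Both sides of \eqref{eq:R1} now equal $b$, so no reset occurs. The second step has $p_2=1$ and $a_2=b$, and it lowers the energy by exactly $2(1-\delta)b^2-b^2=(1-2\delta)b^2$. As $\epsilon\to0$, the matrix $\Dict$ tends to the identity, so $\lmin\to1/L$ and
\[
  \frac{\normtwo{\res_1}^2-\normtwo{\res_2}^2}{\lmin\normtwo{\res_1}^2}
  \longrightarrow
  \frac{(1-2\delta)\,L}{(1-\delta)^2+(L-2)(1+\delta)^2}.
\]
The right-hand side tends to $(1-2\delta)/(1+\delta)^2$ as $L\to\infty$. For $\delta\ge1/2$, the second step of the same example fails to lower the energy, so the range of $\delta$ is optimal as well.

\section{Conclusion and Outlook}
The exponential convergence of MP with a truncated Gram matrix follows from a single-step estimate and needs only one reset condition. The proof uses nothing about $\Gram_\epsilon$ except that its entries are within $\epsilon$ of those of $\Gram$, so it also covers rounded or quantized Gram matrices. Condition \eqref{eq:R1} does charge every selection with an error at every atom. For localized dictionaries, it would be useful to know how many resets can be saved by keeping separate error sums for different time-frequency regions.

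\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:step}}
Write $a=a_{k+1}$ and $\atom=\atom_{p_{k+1}}$, so that $|a|=\normmax{\cres_k}$. The difference $\cres-\Dict^*\res$ is zero directly after a reset. By \eqref{eq:true}, step $l$ adds to it the vector $a_l(\Gram-\Gram_\epsilon)(\bullet,p_l)$, whose entries have modulus at most $\epsilon|a_l|$. Since \eqref{eq:R1} is not met,
\[
  \normmax{\cres_k-\Dict^*\res_k}\le\epsilon\sum_{l=\kout+1}^{k}|a_l|\le\delta|a|.
\]
Hence $|\inprod{\res_k}{\atom}-a|\le\delta|a|$ and, by \eqref{eq:lambda}, $\sqrt{\lmin}\normtwo{\res_k}\le\normmax{\Dict^*\res_k}\le(1+\delta)|a|$. Expanding $\normtwo{\res_{k+1}}^2=\normtwo{\res_k-a\,\atom}^2$ and using these two bounds in turn gives
\[
\begin{split}
  \normtwo{\res_k}^2-\normtwo{\res_{k+1}}^2
  &=|a|^2+2\real\bigl(\overline{a}\,(\inprod{\res_k}{\atom}-a)\bigr)\\
  &\ge(1-2\delta)|a|^2
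   \ge\frac{1-2\delta}{(1+\delta)^2}\,\lmin\normtwo{\res_k}^2 ,
\end{split}
\]
which is \eqref{eq:step}. \qed

\subsection{Proof of Theorem~\ref{thm:decay}}
Selections are made only while \eqref{eq:R1} is not met, so each of them satisfies \eqref{eq:step}. Since $\varepsilon<1-2\delta$, this gives \eqref{eq:decay} whenever $\res_k\neq\mathbf{0}$.

Directly after a reset we have $k=\kout$ and $\cres_k=\Dict^*\rout$. Then \eqref{eq:R1} fails because its sum is empty. By \eqref{eq:lambda} we have $\normmax{\cres_k}\ge\sqrt{\lmin}\normtwo{\rout}$, so \eqref{eq:R2} fails by \eqref{eq:coupling}. \qed

\subsection{Proof of Corollary~\ref{cor:stop}}
Note that $0<q<1$, and put $K=\lfloor\log E/\log q\rfloor+1$. While $k<K$, no reset condition is met directly after a reset, so every pass of the outer loop makes a selection. Unless it has already stopped, the algorithm therefore reaches $k=K$, where a reset is forced. At that point $\normtwo{\rout}^2=\normtwo{\res_K}^2\le q^K\normtwo{\sig}^2\le E\normtwo{\sig}^2$ by \eqref{eq:step}. \qed

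\end{document}
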